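# A Short Proof of Sub-modularity for Time-Discounted Influence under the IC, LT, and MIA Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-discounted influence maximization (TDIM) rewards a campaign according to how early it reaches each user. Khan showed that its objective is monotone and sub-modular under the independent cascade, linear threshold, and maximum influence arborescence models. The utility may be any non-increasing function of the activation time, with "never" counted as the latest time, and in the third model ties between paths are broken consistently. We give a short, self-contained proof of this theorem at full strength.

Earlier proofs express activation times as distances in a random graph. For the linear threshold model, this requires a separate equivalence theorem. We need neither the distances nor the equivalence. A set of nodes has no effect on the cascade until one of its members is active, and this observation gives a single recursion with non-negative coefficients. One induction then yields both properties for all three models.

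## 1. INTRODUCTION

In influence maximization [8], a campaigner chooses $k$ seed users so that the resulting cascade is large in expectation. Khan [9] made the objective sensitive to time: a user reached after $t$ steps is worth $U(t)$, where $U$ is non-increasing on $\{0,1,\dots,\infty\}$. His main theorem states that the expected total utility is monotone and sub-modular in the seed set. It holds under the independent cascade (IC), linear threshold (LT), and maximum influence arborescence (MIA) models, and it underlies the greedy approximation guarantee.

The difficulty lies in the LT model. Once the thresholds are fixed, the utility need not be sub-modular, because two seeds may together activate a node that neither activates alone. The usual remedy has three stages:

1. Introduce a second random process, the live-edge model, and prove that it gives the same distribution of activation times.
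2. Identify these times with shortest-path distances.
3. Prove sub-modularity in each live-edge graph, and average.

We work with the original process instead, and ask for the probability that a set $W$ is entirely inactive after $t+1$ steps. This can be computed from $t$ steps of the cascade in which the edges entering $W$ are deleted. That cascade is independent of the thresholds of $W$, so those thresholds can be averaged out directly. The resulting recursion only adds and multiplies non-negative combinations of the indicators "the seeds miss the set $B$". The theorem can be read off from this form.

**Related Research and What Is New.** Khan [9] cites the live-edge model of Kempe et al. [8] for the first stage, handles the third by a case distinction, and treats MIA in two further theorems. The shortest version of this route that we know replaces the cases with the identity $U(\min_s d_s)=\max_s U(d_s)$, as in Cohen et al. [7]; see also [10]. For IC alone that argument is already very short. For LT it still needs the equivalence, which is proved by matching conditional activation probabilities step by step [5, 8] or by matching whole transcripts of the two processes [3]. Our saving is that we compare no two models and condition on no histories, and that one argument replaces the separate proofs.

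The closest work is by Venkatramanan and Kumar [13]. Their Lemma 3.1 is essentially our recursion for a single target node under LT. They expand it into sums over acyclic paths, and obtain sub-modularity of the undiscounted spread through a series of lemmas on those sums. Removing a node in this way is also the idea of the cavity method, whose usual equations are exact on trees [1]. Our step is to cut off a *set* of nodes and to take non-negativity of coefficients as the induction hypothesis. The induction then closes immediately on every graph, for IC and LT alike, and no path sums are needed.

Two other ingredients have known counterparts. The expansions (2) and (3) below are the triggering-set distributions of [8] written algebraically; see [3, 4, 12] for this viewpoint. The coverage form (7) also follows from reverse reachable sets [2]. We claim novelty only for the proof, which uses none of these results.

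## 2. PRELIMINARIES

A network $\mathcal G$ is a directed graph on a set $V$ of $n$ nodes, with a probability $p_{wv}$ on each edge $(w,v)$. We put $p_{wv}=0$ for non-edges. For a seed set $S$, let $A_t$ be the set of nodes active after $t$ steps, so that $A_0=S$. Let $\Delta T(u,S)$ be the first $t$ with $u\in A_t$, or $\infty$ if there is none.

Throughout, $U:\{0,1,\dots,\infty\}\to\mathbb R$ is an arbitrary non-increasing function. The usual choice is $U\ge0$ with $U(\infty)=0$.

PROBLEM 1 (TDIM [9]). *Among the sets $S\subseteq V$ of size $k$, maximize*

$$F(S)=\sum_{u\in V}F_u(S),\qquad\text{where } F_u(S)=\mathbb E\big[U(\Delta T(u,S))\big].$$

For $W\subseteq V$, define the *miss indicator*

$$x_W(S)=\begin{cases}1&\text{if } S\cap W=\emptyset,\\ 0&\text{otherwise.}\end{cases}$$

We write $x_w$ for $x_{\{w\}}$. A *miss sum* is a linear combination of miss indicators with non-negative coefficients. Since $x_\emptyset=1$ and $x_Wx_B=x_{W\cup B}$, non-negative constants are miss sums, and so are sums and products of miss sums.

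### 2.1 Influence Diffusion Models

In IC and LT, each node $v$ makes a private random draw, independently of the other nodes. The draw determines which sets $v$ *accepts*. A node never accepts the empty set, and if it accepts a set, it accepts every superset. The cascade is

$$A_{t+1}=A_t\cup\{v: v\text{ accepts }A_t\}.\tag{1}$$

For a fixed set $A$, let $g_v(A)$ be the probability that $v$ rejects $A$.

**Independent Cascade Model.** A newly active node $w$ tries once to activate each inactive out-neighbor $v$ in the next step, succeeding independently with probability $p_{wv}$. The draw of $v$ consists of the coins for its incoming edges, tossed in advance. It accepts $A$ if some edge from $A$ to $v$ has a successful coin. Rule (1) describes this process, because the older members of $A_t$ have already failed on any node that is still inactive. Here

$$g_v=\prod_{w}\big(1-p_{wv}+p_{wv}\,x_w\big).\tag{2}$$

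**Linear Threshold Model.** The weights satisfy $\sum_w p_{wv}\le1$. The draw of $v$ is a uniform threshold $\theta_v\in(0,1)$, and $v$ accepts $A$ if $\sum_{w\in A}p_{wv}\ge\theta_v$. Thus $g_v(A)=1-\sum_{w\in A}p_{wv}$, that is,

$$g_v=\Big(1-\sum_w p_{wv}\Big)+\sum_w p_{wv}\,x_w.\tag{3}$$

In both models, $g_v$ is a miss sum.

**Maximum Influence Arborescence.** For each pair $s,u$ with $u$ reachable from $s$, one path of largest probability from $s$ to $u$ is chosen. Ties are broken consistently in the sense of [6]: subpaths of chosen paths are chosen paths. The time $\Delta T(u,S)$ is that of the IC cascade run on the chosen paths from $S$ to $u$.

### 2.2 Properties of TDIM

A set function $f$ is *monotone* if its marginal gains $f(S\cup\{s\})-f(S)$ are non-negative. It is *sub-modular* if, for each $s$, these gains do not increase as $S$ grows. Both properties are preserved by sums.

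THEOREM 1. *Under IC and LT, for every network, every $W\subseteq V$ and every $t\ge0$, the function $S\mapsto\Pr[A_t\cap W=\emptyset]$ is a miss sum.*

PROOF. We use induction on $t$, for all networks on $V$ and all $W$ at once. For $t=0$ the function is $x_W$.

For the step, delete from $\mathcal G$ every edge that enters $W$. The result is again a network of the same model. Let $A'_0\subseteq A'_1\subseteq\cdots$ be its cascade, run from the same seeds with the same draws. Acceptance and $g_v$ will always refer to $\mathcal G$. We claim that

$$\Pr[A_{t+1}\cap W=\emptyset]=x_W(S)\cdot\mathbb E\prod_{v\in W}g_v(A'_t).\tag{4}$$

If $S$ meets $W$, both sides are zero, so suppose that it does not. In the primed cascade the nodes of $W$ never become active, and all other nodes keep their rules. Hence, as long as $A_j=A'_j$,

$$A_{j+1}=A'_{j+1}\cup\{v\in W: v\text{ accepts }A'_j\}.$$

So $A_{t+1}$ misses $W$ exactly when every node of $W$ rejects $A'_0,\dots,A'_t$. As these sets increase, it is equivalent that every node of $W$ rejects $A'_t$. The set $A'_t$ depends only on the draws outside $W$. Given those draws, the nodes $v\in W$ reject it independently, with probabilities $g_v(A'_t)$. This proves (4).

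The product $\prod_{v\in W}g_v$ is a miss sum, say $\sum_B c_Bx_B$. The right side of (4) is therefore

$$x_W(S)\sum_B c_B\Pr[A'_t\cap B=\emptyset],\tag{5}$$

which is a miss sum by the induction hypothesis. □

THEOREM 2. *Under IC and LT, for every non-increasing $U$, each $F_u$ is monotone and sub-modular, and hence so is $F$.*

PROOF. The cascade gains a node at every step until it stops, so $\Delta T(u,S)$ is either less than $n$ or infinite. Put $U_t=U(t)$ for $t<n$, and $U_n=U(\infty)$. Since $u\notin A_t$ exactly when $t<\Delta T(u,S)$, telescoping and taking expectations gives

$$F_u(S)=U_0-\sum_{t=0}^{n-1}(U_t-U_{t+1})\Pr[u\notin A_t].\tag{6}$$

The differences $U_t-U_{t+1}$ are non-negative. By Theorem 1, there are constants $a_W\ge0$ such that

$$F_u=U_0-\sum_W a_W\,x_W.\tag{7}$$

Adding a seed $s$ turns $x_W$ into zero if $s\in W$, and leaves it unchanged otherwise. Therefore

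$$F_u(S\cup\{s\})-F_u(S)=\sum_{W\ni s}a_W\,x_W(S).$$

This is non-negative, and it does not increase as $S$ grows. □

THEOREM 3. *Under MIA with consistent tie-breaking, for every non-increasing $U$, the function $F$ is monotone and sub-modular.*

PROOF. Let $H_u$ be the network on $V$ formed by all chosen paths to $u$. By consistency, the only edge of $H_u$ that can leave a node is the first edge of that node's own chosen path to $u$. An IC cascade from $S$ in $H_u$ thus uses only the chosen paths from $S$ to $u$. So $F_u$ under MIA equals $F_u$ under IC in the fixed network $H_u$. Apply Theorem 2 and sum over $u$. □

## 3. ALGORITHMS

**Greedy Algorithm.** Start from the empty set and, $k$ times, add a node of largest marginal gain. Nemhauser et al. [11] proved that if $F$ is monotone and sub-modular with $F(\emptyset)=0$, this procedure attains at least $1-1/e$ times the maximum of $F$ over sets of size $k$. When $U(\infty)=0$ we have $F(\emptyset)=0$. Theorems 2 and 3 then recover the guarantee of [9] in all three models, given exact values of $F$.

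**Optimization Techniques.** By sub-modularity, a gain computed in an earlier round bounds the current gain from above, so lazy evaluation [10] remains valid. Recursion (4) may generate exponentially many terms, and we do not propose it as a way to evaluate $F$.

## 4. AN EXAMPLE

This section illustrates the recursion and is not needed for the proofs. Take nodes $u,a,b$ and edges $(a,u)$, $(b,u)$, $(u,a)$, $(b,a)$, each with probability $1/2$. Table 1 shows the miss sums obtained from (4), with $x_{ua}$ short for $x_{\{u,a\}}$, and so on.

Table 1: Probability That $u$ Is Inactive after Two Steps

| Model | Miss sum | Value at $S=\{b\}$ |
|---|---|---|
| IC | $\frac14x_u+\frac18x_{ua}+\frac14x_{ub}+\frac38x_{uab}$ | $3/8$ |
| LT | $\frac14x_{ua}+\frac12x_{ub}+\frac14x_{uab}$ | $1/4$ |
| MIA | $\frac14(x_u+x_{ua}+x_{ub}+x_{uab})$ | $1/2$ |

The example also shows why the edges must be deleted. Under LT with $S=\{b\}$, the node $u$ stays inactive forever when both $\theta_u$ and $\theta_a$ exceed $1/2$, and otherwise it is active by step 2. Thus $\Pr[u\notin A_3]=1/4$, which agrees with $\mathbb E\,g_u(A'_2)=1/4$. Without the deletion we would get $\mathbb E\,g_u(A_2)=1/8$, because $A_2$ already depends on $\theta_u$ through the edge $(u,a)$.

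## 5. CONCLUSIONS

We reproved that the TDIM objective is monotone and sub-modular under IC, LT, and MIA with consistent tie-breaking, for every non-increasing utility. The argument rests on one identity, (4), and on the fact that miss sums are closed under addition and multiplication. The proofs of Theorems 1 and 2 depend on the model only through rule (1), the independence of the draws, and the form of $g_v$. They therefore apply to any model of this kind whose rejection probabilities are miss sums.
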